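# Online Caching in Tree Networks with Small Caches: Beating 1 − 1/e

Claude

*Autonomous unpublished manuscript*

## Abstract

Joshi et al. (2026) showed that a linear relaxation of tree caching can be rounded almost without loss when the caches are large. We ask what the same relaxation loses when the caches may be small and the tree may be deep. The known guarantee in this regime is the factor $1-1/e\approx0.632$, which holds for all networks and is optimal for general ones. We show that trees allow a factor of $0.768$, at every depth and for all capacities. Our rounding never violates a capacity and preserves every marginal. It moves fractional mass by passing random tokens down the tree, so that the changes along any path telescope. The integrality ratio of the relaxation therefore lies between $0.768$ and $7/8$. Since the rounding does not look at the requests, it also gives an efficient online policy with $1.303$-approximate regret $O(\sqrt T)$ against adversarial requests.

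**Keywords:** Network Caching, Integrality Gap, Dependent Rounding, Regret Minimization

## 1. Introduction

In a tree of caches, a request climbs from its client toward the source and stops at the first copy of the requested file. An earlier hit earns a larger reward. A good placement avoids repeating a file along a path. This is difficult because a cache near the source lies on many paths with different demands.

Joshi et al. (2026) relax the problem by letting each file choose a distribution over sets of caches, with capacities enforced in expectation. They solve this relaxation on trees of bounded depth and sample the files independently. If all capacities are $\tilde\Omega(1/\epsilon^2)$, this gives a $(1+\epsilon)$-approximation that is feasible with high probability. The argument relies on concentration, so it gives no guarantee when some caches hold only a few files.

For small caches, the available algorithms ignore the tree. They achieve $1-1/e$ on any network, both offline (Ioannidis and Yeh, 2016) and online (Li et al., 2021). If clients may access arbitrary sets of caches, that constant cannot be improved unless P = NP. Indeed, unit caches then encode welfare maximization with coverage valuations, with files as agents and caches as items (Khot et al., 2008). This leads to our question: *does the tree structure alone, without large capacities or bounded depth, make the relaxation substantially better than $1-1/e$?*

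**Our Contributions** We show that it does. Our main result, Theorem 5, rounds any fractional placement to a feasible integral one. If a file has total mass $y$ on consecutive caches of a path to the source, then one of those caches stores it with probability at least $0.768\min\{1,y\}$. This gives a $0.768$-approximation for tree caching, even when every client has its own rewards. It also gives an online policy with the same factor and $O(\sqrt T)$ regret.

The rounding has two phases. The first is a random walk that ends at a half-integral placement. In each step, the total mass of a file on a path fluctuates no more than a single fractional entry does, however long the path is. The second phase settles the half-integral entries by comparing and exchanging random ranks. On half-integral inputs it achieves $5/6$, which is optimal among roundings that preserve marginals.

We do not determine the exact integrality ratio. Simple instances bound it by $7/8$ in the model of Joshi et al., and by $6/7$ with client-dependent rewards.

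Section 2 gives the model. Sections 3 and 4 present the offline and online algorithms. Appendix A discusses related work, in particular online correlated selection. The remaining appendices contain the proofs.

## 2. System Model

A rooted tree has a source at its root, $\ell$ caches at its internal nodes, and $n$ clients at its leaves. The source is node $0$, and $p(j)$ is the parent of cache $j$. There are $N$ files of equal size. Cache $j$ has integer capacity $1\le C_j\le N$. The set of fractional placements is
$$\mathcal X=\Big\{x\in[0,1]^{\ell\times N}:\ \sum_f x_{jf}=C_j\ \text{ for all } j\Big\},$$
and $\mathcal Y$ is the set of its integral points.

A *segment* is a set of caches that are consecutive on a path to the source. For a segment $I$, write $x_f(I)=\sum_{j\in I}x_{jf}$.

Client $i$ has $m_i$ caches on its path, and $I_{i,k}$ is the segment formed by the $k$ nearest ones. A first hit at the $k$-th cache earns $r_{i,k}$, where
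$$r_{\max}\ge r_{i,1}\ge\dots\ge r_{i,m_i}\ge r_{i,m_i+1}=0.$$
Joshi et al. study the case where the reward depends only on the cache. Define
$$R_{if}(x)=\sum_{k=1}^{m_i}(r_{i,k}-r_{i,k+1})\min\{1,x_f(I_{i,k})\}.\tag{1}$$
For $Y\in\mathcal Y$, the value $R_{if}(Y)$ is exactly the reward when client $i$ requests file $f$.

In the online problem, a policy chooses $Y(t)\in\mathcal Y$ in each round $t\in[T]$. Each client then requests one file, according to a sequence fixed in advance. Let $Z(t)\in\{0,1\}^{n\times N}$ record these requests. There are no switching costs. For $\alpha\ge1$, the $\alpha$-approximate regret is
$$\mathrm{Reg}_T(\alpha)=\max_{Y\in\mathcal Y}\sum_{t,i,f}Z_{if}(t)R_{if}(Y)-\alpha\,\mathbb E\sum_{t,i,f}Z_{if}(t)R_{if}(Y(t)).$$

## 3. An Efficient Offline Algorithm for Arbitrary Trees

We proceed in four steps: (i) write the relaxation in polynomial size (Section 3.1), (ii) round to a half-integral placement while keeping segment totals concentrated (Section 3.2), (iii) round to an integral placement (Section 3.3), and (iv) combine the guarantees (Section 3.4).

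### 3.1. The Fractional Problem

Let $X_{if}$ be the number of requests by client $i$ for file $f$. The program **FLP** of Joshi et al. chooses a distribution over sets of caches for each file. It maximizes the expected reward, subject to an expected load of at most $C_j$ at each cache $j$. On a tree it coincides with the standard concave relaxation of coverage.

**Lemma 1** *The optimum of **FLP** equals $R^*_{\rm FRAC}:=\max_{x\in\mathcal X}\sum_{i,f}X_{if}R_{if}(x)$.*

The proof is in Appendix C. With one extra variable for each minimum in (1), this is a linear program of polynomial size at any depth.

Let $R^*_{\rm INT}$ be the corresponding maximum over $\mathcal Y$. The *integrality ratio* is the infimum of $R^*_{\rm INT}/R^*_{\rm FRAC}$ over all instances.

### 3.2. A Token Walk to a Half-Integral Placement

Fix an integer $K\ge2$. We double $x$ and round it to a matrix $z$ with entries in $\{0,1,2\}$.

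**Algorithm 1: Token walk**

1. Independently for each cache $j$, draw $U_j$ uniformly from $[0,1)$ and set
$$z_{jf}=\frac1K\Big(\Big\lfloor U_j+2K\sum_{g\le f}x_{jg}\Big\rfloor-\Big\lfloor U_j+2K\sum_{g<f}x_{jg}\Big\rfloor\Big).$$
2. While $z$ has a non-integer entry, perform the following *pass*.
   - For each cache $j$, let $A_j=\{f:z_{jf}\notin\mathbb Z\}$. Let $\sigma_j$ permute $A_j$ cyclically in index order and fix all other files.
   - At the source, draw fresh independent fair bits $b_{0,f}$, one for each file.
   - Visit the caches from the top down. At cache $j$, set for every $f$
$$b_{j,f}=b_{p(j),\sigma_j(f)},\qquad z_{jf}\leftarrow z_{jf}+\frac{b_{p(j),f}-b_{j,f}}K.$$
3. Return $z$.

Thus every file carries a token down the tree. At each cache, the files with fractional entries trade tokens, and each entry changes by the token given up minus the token received, divided by $K$. These changes cancel within a cache and telescope along a segment.

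**Lemma 2 (One pass)** *The entries of $z$ are always multiples of $1/K$ in $[0,2]$, and row $j$ always sums to $2C_j$. Conditioned on everything before a pass, the following hold.*

1. *Integer entries do not change. A non-integer entry changes by $-1/K$, $0$ or $1/K$ with probabilities $1/4$, $1/2$ and $1/4$.*
2. *For every segment $I$ and file $f$, the change in $z_f(I)$ has mean zero and second moment at most $1/(2K^2)$.*

Part 2 controls the early passes, when many entries of a segment are moving. In the late passes, most entries have already stopped at integers. To quantify this, define
$$\beta(s)=\frac8{\pi^2}\sum_{h=1,3,5,\dots}\frac{e^{-\pi^2h^2s/2}}{h^2}.$$
Note that $\beta(0)=1$ and $\beta(s)\le e^{-\pi^2s/2}$.

**Lemma 3 (Variance on a segment)** *Algorithm 1 makes $O(K^2\log(K\ell N))$ passes in expectation, and its output satisfies $\mathbb Ez=2x$. Fix a segment $I$ and a file $f$, and let $M=z_f(I)$ and $\mu=2x_f(I)$. For every $s\ge0$ such that $2K^2s$ is an integer,*
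$$\operatorname{Var}M\le s+\big(\beta(s)+1/K\big)\mu.\tag{2}$$

Both lemmas are proved in Appendix D.

### 3.3. Exchanging Ranks

The second phase also passes tokens down the tree. The tokens are now ranks, and one pass suffices.

**Algorithm 2: Rank exchange**

1. At the source, give the files the ranks $1,\dots,N$ in uniformly random order.
2. Visit the caches from the top down. Cache $j$ receives a copy of its parent's rank assignment and does the following.
   - It stores every file with $z_{jf}=2$.
   - It pairs the files with $z_{jf}=1$ in index order, and stores the higher-ranked file of each pair.
   - It exchanges the two ranks within each pair and passes the resulting assignment to its children.

The number of files with $z_{jf}=1$ is even, because row $j$ sums to $2C_j$.

**Lemma 4 (Missing a segment)** *Given $z$, Algorithm 2 returns $Y\in\mathcal Y$ with $\mathbb E[Y\mid z]=z/2$. For every segment $I$ and file $f$,*
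$$\Pr[Y_f(I)=0\mid z]\le\frac1{(z_f(I)+1)!}.$$

The reason is that a file can keep losing only if the ranks it holds keep increasing. See Appendix E for the proof.

### 3.4. Offline Integral Allocation

Combining the two phases gives our main result, proved in Appendix F.

**Theorem 5** *Let $x\in\mathcal X$. Run Algorithm 1 with $K=1000$, followed by Algorithm 2. The output $Y$ always belongs to $\mathcal Y$ and satisfies $\mathbb EY=x$. For every segment $I$ and file $f$,*
$$\Pr[Y_f(I)\ge1]\ \ge\ 0.768\,\min\{1,x_f(I)\}.$$
*The expected number of arithmetic operations is $O(\ell N\log(2\ell N))$.*

The large value of $K$ only serves to improve the constant. The same calculation with $K=20$ gives $0.757$.

The coefficients in (1) are nonnegative, so Theorem 5 implies
$$\mathbb E R_{if}(Y)\ge0.768\,R_{if}(x)\qquad\text{for all } i,f.\tag{3}$$
Applying this to an optimal fractional placement gives the offline guarantee.

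**Corollary 6** *On every tree and for all capacities, a feasible placement with expected reward at least $0.768\,R^*_{\rm FRAC}$ can be computed in expected polynomial time. In particular, the integrality ratio of **FLP** is at least $0.768$.*

The next statement limits how much further the constant can go. It is proved in Appendix B.

**Proposition 7** *Even with unit capacities, the following hold.*

1. *The integrality ratio is at most $7/8$ when all caches give the same reward.*
2. *It is at most $6/7$ when rewards may depend on the client.*
3. *No rounding with $\mathbb EY=x$ can replace $0.768$ in Theorem 5 by a constant above $5/6$, even for half-integral $x$. For such $x$, Algorithm 2 attains $5/6$.*

## 4. Online Algorithm

Inequality (3) holds for every possible request, so we can learn a fractional placement and round it in each round. As in the analysis of Joshi et al., we work with reward vectors. Let
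$$\mathcal W=\{w\in\mathbb R^{n\times N}:\ \text{some } x\in\mathcal X \text{ has } 0\le w_{if}\le R_{if}(x)\text{ for all } i,f\}.$$
This set is the projection of a polytope of polynomial size. We apply Follow-the-Regularized-Leader to it.

**Algorithm 3: Online allocation.** In round $t$, compute
$$w(t)=\arg\max_{w\in\mathcal W}\Big\{\sum_{t'<t}\langle w,Z(t')\rangle-\frac{\|w\|_2^2}{2\eta}\Big\},$$
together with a placement $x(t)$ that witnesses $w(t)\in\mathcal W$. Round $x(t)$ using Theorem 5 and play the result.

Let $B$ be the largest total capacity on a client's path. With depth $m$ and equal capacities $C$, we have $B=mC$.

**Theorem 8** *With $\eta=r_{\max}\sqrt{B/T}$, Algorithm 3 satisfies all capacities in every round, and*
$$\mathrm{Reg}_T(1.303)\le r_{\max}\,n\sqrt{BT}.$$
*With a rational $\eta$ within a factor of two of this value, each round takes expected polynomial time and the bound grows by a factor of at most $5/4$.*

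The proof is in Appendix G. The previous factor for arbitrary depth and capacities was $e/(e-1)\approx1.582$ (Li et al., 2021).

## 5. Conclusion

The tree structure alone raises the guarantee for caching from $1-1/e$ to $0.768$, both offline and online. The exact integrality ratio remains open. It is also open whether a comparable gain is possible when files have different sources in an undirected tree. A route may then climb one branch and descend another, and the token changes no longer telescope.

## References

S. Abbasi-Zadeh, N. Bansal, G. Guruganesh, A. Nikolov, R. Schwartz, and M. Singh. Sticky Brownian rounding and its applications to constraint satisfaction problems. In *SODA*, 2020.

A. Ageev and M. Sviridenko. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *Journal of Combinatorial Optimization*, 8, 2004.

N. Bansal. Constructive algorithms for discrepancy minimization. In *FOCS*, 2010.

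G. Blanc and M. Charikar. Multiway online correlated selection. In *FOCS*, 2021.

M. Fahrbach, Z. Huang, R. Tao, and M. Zadimoghaddam. Edge-weighted online bipartite matching. In *FOCS*, 2020.

R. Gao, Z. He, Z. Huang, Z. Nie, B. Yuan, and Y. Zhong. Improved online correlated selection. In *FOCS*, 2021.

D. G. Harris, G. Z. Li, N. Raju, and R. Valieva. The Dirichlet mechanism for rounding with strong negative correlation, with applications. arXiv:2605.25078, 2026.

Z. Huang, K. Patton, P. Yang, and J. Zhao. Online correlated exponential clocks. arXiv:2611.11133, 2026.

S. Ioannidis and E. Yeh. Adaptive caching networks with optimality guarantees. In *SIGMETRICS*, 2016.

A. Joshi, R. Bhattacharjee, R. De, A. Sinha, C. Musco, and M. Hajiesmaili. Online caching in tree networks: Algorithms, regret, and complexity. 2026.

S. Khot, R. Lipton, E. Markakis, and A. Mehta. Inapproximability results for combinatorial auctions with submodular utility functions. *Algorithmica*, 52, 2008.

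M. Kozlov, S. Tarasov, and L. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, 20, 1980.

Y. Li, T. Si Salem, G. Neglia, and S. Ioannidis. Online caching networks with adversarial guarantees. *Proceedings of the ACM on Measurement and Analysis of Computing Systems*, 5(3), 2021.

W. Madow. On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, 20, 1949.

J. Naor, A. Srinivasan, and D. Wajc. Online dependent rounding schemes for bipartite matchings, with applications. In *SODA*, 2025.

T. Pollner, A. Saberi, and A. Wikum. Optimal rounding for two-stage bipartite matching. arXiv:2510.20153, 2025.

K. Poularakis and L. Tassiulas. On the complexity of optimal content placement in hierarchical caching networks. *IEEE Transactions on Communications*, 64(5), 2016.

S. Shalev-Shwartz. Online learning and online convex optimization. *Foundations and Trends in Machine Learning*, 4(2), 2012.

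## Appendix A. Related Work

Poularakis and Tassiulas (2016) study the number of hits in a cache hierarchy and prove that maximizing it is NP-hard. The relaxation (1) is of the kind used by Ageev and Sviridenko (2004), and for caching by Ioannidis and Yeh (2016). Pipage rounding retains a fraction $1-(1-1/m)^m$ of it on paths of $m$ caches. Corollary 6 exceeds this for every $m\ge2$.

The closest techniques come from online matching. In our rounding, each cache uses only its own row of $x$, its own randomness, and the tokens from its parent. On a path of unit caches, it is therefore an online rule that selects one element per round with prescribed marginals. Conversely, any such rule can be run down a tree by copying its state at each branching.

This is the setting of *online correlated selection*, introduced by Fahrbach et al. (2020). The multiway schemes of Blanc and Charikar (2021) and Huang et al. (2026) give guarantees on consecutive rounds. Through the correspondence above they would already beat $1-1/e$ for tree caching, although we have not seen this noted. In those schemes, each element generates its priorities independently of the other elements, whereas our files exchange their randomness. We are not aware of a published bound for unit-mass windows as large as $0.768$. For orientation, we estimate that the scheme of Huang et al. hits a unit-mass window with probability about $0.73$ when its masses are infinitesimal and its competitors are fresh. This figure is a numerical estimate, and no proof below uses it. Their analyses also handle sets of rounds with gaps, which ours does not.

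Gao et al. (2021, Theorem 6) give an online rule under which an element of total mass $y$ is never selected with probability at most $\exp(-y-y^2/2-\frac{4-2\sqrt3}{3}y^3)$. Run down the tree, this gives the larger factor $0.813$ in the special case of equal rewards. It controls only segments that extend all the way to the source, so it does not cover rewards that favor early hits.

Naor et al. (2025) and Harris et al. (2026) round fractional matchings online with per-edge guarantees. Pollner et al. (2025) show that $7/8$ is the optimal per-vertex factor with two stages. Part 1 of Proposition 7 is a caching version of that two-stage barrier. Part 3 is the analogue of the bound $\gamma\le1/3$ for two-way selection in Blanc and Charikar (2021, Lemma 2.2).

We use several known ideas. Step 1 of Algorithm 1 and the proof of Lemma 1 use systematic sampling (Madow, 1949). Rounding by a random walk that freezes integral coordinates appears in Bansal (2010) and Abbasi-Zadeh et al. (2020). Forwarding random bits to later rounds is central to Fahrbach et al. (2020). The regret argument is standard (Shalev-Shwartz, 2012). What is new, to our knowledge, is the telescoping token step, the rank exchange, and the resulting bounds on all segments.

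## Appendix B. Limits of the Relaxation

**Proof of Proposition 7** For part 1, we adapt the vertex cover construction of Joshi et al. to a complete graph. Take $2k$ files and a chain of $k$ unit caches below the source. For every pair of files, attach a unit cache to the bottom of the chain, with one client that requests each of the two files once. Every hit earns $1$.

Put mass $1/(2k)$ of every file in each chain cache. In each pair cache, put mass $1/2$ on each of its two files. This earns $2\binom{2k}2$. In an integral placement, at least $k$ files are absent from the chain, and each pair of absent files causes a miss. The ratio is therefore at most
$$1-\frac{\binom k2}{2\binom{2k}2},$$
which tends to $7/8$.

For part 2, take a chain of unit caches $u,v,w$, listed from the top, and files $a,b,c$. Four clients make one request each. Each client is attached to the bottom of the segment listed below, and earns $1$ on that segment and $0$ above it.

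| File | Segment |
|---|---|
| $a$ | $\{u,v\}$ |
| $a$ | $\{v,w\}$ |
| $b$ | $\{u,v,w\}$ |
| $c$ | $\{v\}$ |

Split $u$ and $w$ equally between $a$ and $b$, and split $v$ equally between $a$ and $c$. This earns $7/2$. If an integral placement stores $c$ at $v$, then serving both requests for $a$ uses $u$ and $w$ and leaves no room for $b$. So at most three requests are served, and the ratio is at most $6/7$.

For part 3, round this same fractional placement while preserving marginals. With probability $1/2$, cache $v$ stores $c$, and then one of the first three requests is missed. Some one of them is therefore missed with probability at least $1/6$, although each has mass $1$.

Conversely, apply Lemma 4 with $z=2x$. A segment of mass $1/2$ is hit with probability at least $1/2$. A segment of mass at least $1$ is hit with probability at least $1-1/3!=5/6$. ∎

## Appendix C. The Fractional Problem

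**Proof of Lemma 1** Take a solution of **FLP** with marginals $x$. By the union bound, it places $f$ in a segment $I$ with probability at most $\min\{1,x_f(I)\}$. Its value is thus at most $\sum_{i,f}X_{if}R_{if}(x)$. Increasing entries of $x$ until all capacities are tight cannot decrease this sum.

Conversely, let $x\in\mathcal X$ and fix $f$. Let $a_j$ be the total mass of $f$ on the caches strictly above $j$. Draw $U$ uniformly from $[0,1)$, and place $f$ at $j$ if $(a_j,a_j+x_{jf}]$ meets $U+\mathbb Z$. This has probability $x_{jf}$. The intervals of a segment $I$ join into a single interval of length $x_f(I)$, which meets $U+\mathbb Z$ with probability $\min\{1,x_f(I)\}$. These distributions are feasible for **FLP** and attain the value of $x$. ∎

## Appendix D. Analysis of the Token Walk

### D.1. Proof of Lemma 2

**Proof** After Step 1, $Kz_{jf}$ is the floor or the ceiling of $2Kx_{jf}$, so $z_{jf}\in[0,2]$. Row $j$ telescopes to $2C_j$.

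In a pass, $b_{j,\cdot}$ is a permutation of $b_{p(j),\cdot}$, so row sums are preserved. An integer entry has $\sigma_j(f)=f$ and does not move. Any other entry moves by at most one grid step, so it cannot jump over an integer. This proves the invariants.

Now condition on everything before the pass, which fixes all the $\sigma_j$. Define permutations by $\pi_0=\mathrm{id}$ and $\pi_j=\pi_{p(j)}\circ\sigma_j$. By induction down the tree,
$$b_{j,f}=b_{0,\pi_j(f)}.$$
The $\pi_j$ do not depend on the fresh source bits. Hence any two tokens in this pass are either the same fair bit or independent fair bits.

Since row sums are integers, $|A_j|\ne1$. For $f\in A_j$ we therefore have $\sigma_j(f)\ne f$, and so $\pi_j(f)\ne\pi_{p(j)}(f)$. The bits $b_{p(j),f}$ and $b_{j,f}$ are then independent, which proves part 1.

If $I$ has top cache $u$ and bottom cache $v$, the change in $z_f(I)$ telescopes to
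$$\frac{b_{p(u),f}-b_{v,f}}K.$$
This has mean zero, and its second moment is either $0$ or $1/(2K^2)$. This proves part 2. ∎

### D.2. A Single Entry

**Lemma 9** *Let $(a_\tau)$ be the walk on $\{0,\dots,K\}$ that starts at $a_0$, takes steps $-1,0,1$ with probabilities $1/4,1/2,1/4$, and is absorbed at $0$ and $K$. Let $g(a)=\frac aK(1-\frac aK)$. If $S=2K^2s$ is a nonnegative integer, then*
$$\mathbb Eg(a_S)\le\beta(s)\,\frac{a_0}K.$$

**Proof** For $1\le h\le K-1$, put $\theta_h=\pi h/(2K)$ and $\varphi_h(a)=\sin(2\theta_ha)$. These functions form an orthogonal basis of the functions on $\{0,\dots,K\}$ that vanish at both ends. Each has squared norm $K/2$. The function $\varphi_h$ is an eigenfunction of the second difference with eigenvalue $-4\sin^2\theta_h$, and of the walk with eigenvalue $\cos^2\theta_h$. Also, $\sum_a\varphi_h(a)$ equals $\cot\theta_h$ for odd $h$ and $0$ for even $h$.

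The second difference of $g$ is the constant $-2/K^2$. Comparing coefficients gives
$$g=\sum_{h\text{ odd}}c_h\varphi_h,\qquad c_h=\frac{\cot\theta_h}{K^3\sin^2\theta_h}.$$
Using $|\varphi_h(a_0)|\le a_0\sin2\theta_h$ and $\cot\theta_h\le1/\theta_h$, we get
$$c_h|\varphi_h(a_0)|\le\frac{2a_0\cot^2\theta_h}{K^3}\le\frac{a_0}K\cdot\frac8{\pi^2h^2}.$$
Finally, $\cos\theta\le e^{-\theta^2/2}$ on $[0,\pi/2]$, so $\cos^{2S}\theta_h\le e^{-\pi^2h^2s/2}$. Substituting both bounds into
$$\mathbb Eg(a_S)=\sum_{h\text{ odd}}c_h\varphi_h(a_0)\cos^{2S}\theta_h$$
proves the lemma. ∎

### D.3. Proof of Lemma 3

**Proof** Let $z^\tau$ be the matrix after $\tau$ passes, kept constant after termination. In Step 1, $Kz^0_{jf}$ is an unbiased rounding of $2Kx_{jf}$ to a neighboring integer. Its variance is at most the fractional part of $2Kx_{jf}$, and hence at most $2Kx_{jf}$. The caches are independent in this step, so
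$$\mathbb Ez^0=2x,\qquad\operatorname{Var}z^0_f(I)\le\mu/K.\tag{4}$$

By Lemma 2, given $z^0$, the process $K(z^\tau_{jf}-\lfloor z^0_{jf}\rfloor)$ is the walk of Lemma 9. Write $\{\cdot\}$ for the fractional part, and put $G(u)=\{u\}(1-\{u\})$. For $S=2K^2s$, Lemma 9 gives
$$\mathbb EG(z^S_{jf})\le\beta(s)\,\mathbb E\{z^0_{jf}\}\le\beta(s)\min\{1,2x_{jf}\}.\tag{5}$$

A non-integer grid point has $G\ge1/(2K)$. By Markov's inequality and a union bound, more than $S$ passes are needed with probability at most $2K\ell Ne^{-\pi^2S/(4K^2)}$. This gives the bound on the expected number of passes. Each entry is a bounded martingale, so the output satisfies $\mathbb Ez=2x$.

It remains to prove (2). Let $D^\tau_j=z^\tau_{jf}-z^{\tau-1}_{jf}$ and $D^\tau=\sum_{j\in I}D^\tau_j$. We have two bounds:
$$\mathbb E(D^\tau)^2\le\frac1{2K^2},\qquad\mathbb E(D^\tau)^2\le\sum_{j\in I}\mathbb E(D^\tau_j)^2.\tag{6}$$
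The first is part 2 of Lemma 2. For the second, condition on the past. If all entries of $f$ on $I$ are integers, both sides vanish. Otherwise the right side is at least $1/(2K^2)$ by part 1, and the first bound applies.

Given the first $S$ passes, the final entry $z_{jf}$ is the floor or the ceiling of $z^S_{jf}$ and has mean $z^S_{jf}$. Its conditional variance is therefore $G(z^S_{jf})$. By orthogonality of martingale increments and (5),
$$\sum_{\tau>S}\mathbb E(D^\tau_j)^2=\mathbb EG(z^S_{jf})\le2x_{jf}\beta(s).\tag{7}$$
Use the first bound in (6) for $\tau\le S$ and the second for $\tau>S$. Together with (4) and (7), this yields
$$\operatorname{Var}M=\operatorname{Var}z^0_f(I)+\sum_{\tau\ge1}\mathbb E(D^\tau)^2\le\frac\mu K+s+\beta(s)\mu.\qquad∎$$

## Appendix E. Analysis of the Rank Exchange

**Proof of Lemma 4** Fix $z$. Cache $j$ stores exactly $\frac12\sum_fz_{jf}=C_j$ files.

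The pairs depend only on $z$, and ranks are exchanged whichever file wins. So the rank assignment at each node is a fixed permutation of the assignment at the source, and is uniformly random. Each paired file therefore wins with probability $1/2$, which gives $\mathbb E[Y\mid z]=z/2$.

Fix $I$ and $f$, and let $M=z_f(I)$. If $z_{jf}=2$ for some $j\in I$, then $f$ is stored in $I$. Otherwise $f$ is paired at exactly $M$ caches of $I$, and its rank changes at no other cache of $I$.

Let $\rho_0$ be the rank of $f$ on entering $I$, and let $\rho_k$ be its rank after the $k$-th exchange. Since $\rho_k$ is the rank brought by its $k$-th opponent, $f$ loses that comparison exactly when $\rho_{k-1}<\rho_k$. Thus $Y_f(I)=0$ requires
$$\rho_0<\rho_1<\dots<\rho_M.$$
Each $\rho_k$ is the source rank of a file determined by $z$. If two of these files coincide, the event is impossible. If they are all distinct, it has probability $1/(M+1)!$. ∎

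## Appendix F. Offline Integral Allocation

**Proof of Theorem 5** Feasibility and the marginals follow from Lemmas 2–4. Each pass takes $O(\ell N)$ operations, so Lemma 3 gives the running time.

Fix $I$ and $f$, and let $y=x_f(I)$. If $y>2$, replace $I$ by a minimal subsegment of mass at least $1$. Its mass is at most $2$, because each entry is at most $1$. We may therefore assume $y\le2$. Let $M=z_f(I)$, so that $\mathbb EM=2y$. By Lemma 4,
$$\Pr[Y_f(I)=0]\le\mathbb E\frac1{(M+1)!}.$$

*Case 1: $1/4\le y\le2$.* Define
$$q(k)=\frac16-\frac{11}{48}(k-2)+\frac5{48}(k-2)^2.$$
Its values at $k=0,1,2,3,4$ are $\frac{25}{24},\frac12,\frac16,\frac1{24},\frac18$, and it is increasing for $k\ge4$. Hence $q(k)\ge1/(k+1)!$ for every integer $k\ge0$.

Apply Lemma 3 with $s=0.42$, for which $2K^2s$ is an integer. The first term of $\beta(0.42)$ is $(8/\pi^2)e^{-0.21\pi^2}<0.10202$. The other terms sum to at most $e^{-1.89\pi^2}<10^{-7}$. So $\beta(0.42)+1/K\le0.1031$, and
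$$\operatorname{Var}M\le0.42+0.2062\,y.$$
Put $d=y-1$. Then $\mathbb E(M-2)=2d$ and $\mathbb E(M-2)^2=4d^2+\operatorname{Var}M$. It follows that
$$\mathbb Eq(M)\le\frac16-\frac{11}{24}d+\frac5{12}d^2+\frac5{48}(0.6262+0.2062\,d)\le0.232-c\,d+\frac5{12}d^2,$$
where $c=\frac{11}{24}-\frac5{48}\cdot0.2062\in(0.436,0.437)$.

- If $0\le d\le1$, the right side is at most $0.232$, since $5/12<c$.
- If $-3/4\le d\le0$, it is at most $0.232+|d|(0.437+0.3125)$. This is at most $0.232+0.768|d|=1-0.768\,y$.

In both ranges, the hit probability is at least $0.768\min\{1,y\}$.

*Case 2: $y\le1/4$.* Lemma 3 with $s=0$ gives $\operatorname{Var}M\le2.002\,y$. Hence $\mathbb E[M(M-1)]\le4y^2+0.002\,y$. For integers $k\ge0$,
$$\frac1{(k+1)!}\le2^{-k}\le1-\frac k2+\frac{k(k-1)}8,$$
where the second step is Bonferroni's inequality for $k$ fair coins. Therefore
$$\Pr[Y_f(I)\ge1]\ge y-\frac{4y^2+0.002\,y}8\ge0.87\,y.\qquad∎$$

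## Appendix G. Regret Analysis

**Proof of Theorem 8** The set $\mathcal W$ is compact and contains $0$. It is convex because each $R_{if}$ is concave.

Let $w\in\mathcal W$ have witness $x$. Each entry of $w$ is at most $r_{\max}$. By (1),
$$\sum_fw_{if}\le\sum_k(r_{i,k}-r_{i,k+1})\sum_{j\in I_{i,k}}C_j\le r_{\max}B$$
for every client $i$. Hence $\|w\|_2^2\le nBr_{\max}^2$.

Let $F_t$ be the objective maximized in round $t$, and let $\Phi_t=\max_{\mathcal W}F_t$. Then $\Phi_1=0$. By strong concavity,
$$F_t(w)\le\Phi_t-\frac{\|w-w(t)\|_2^2}{2\eta}\qquad\text{for all } w\in\mathcal W.$$
Add $\langle w,Z(t)\rangle$ to both sides and maximize over $w$. Since $\|Z(t)\|_2^2=n$, this gives
$$\Phi_{t+1}\le\Phi_t+\langle w(t),Z(t)\rangle+\frac{\eta n}2.$$
Summing over $t$, every $w\in\mathcal W$ satisfies
$$\sum_t\langle w,Z(t)\rangle-\sum_t\langle w(t),Z(t)\rangle\le\frac{nBr_{\max}^2}{2\eta}+\frac{\eta nT}2.\tag{8}$$

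The reward vector of the best static placement belongs to $\mathcal W$. By (3), the expected reward in round $t$ is at least $0.768\,\langle w(t),Z(t)\rangle$. Since $1.303\cdot0.768>1$, the right side of (8) bounds $\mathrm{Reg}_T(1.303)$.

For the stated $\eta$, this bound equals $r_{\max}n\sqrt{BT}$. Changing $\eta$ by a factor of at most two multiplies it by at most $5/4$. For rational $\eta$, computing $w(t)$ and $x(t)$ is a convex quadratic program of polynomial size with rational data. Such programs can be solved exactly in polynomial time (Kozlov et al., 1980). ∎
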